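# A Square-Root Law for Market Timing in a Noisy World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise in predictive features limits what an investor can earn from market timing. Cartea, Jin, and Shi compute the limiting performance of one strategy, ridge regression with a linear position, and show that it is decreasing and convex in the noise level when features and noise are isotropic. We determine the best out-of-sample R-squared and Sharpe ratio that *any* strategy can guarantee, for arbitrary covariance matrices of features and noise, with a finite-sample error bound. We prove that the inverse square root of this R-squared is a concave function of the noise covariance matrix, and that the exponent is sharp. Thus, both measures are decreasing and log-convex in the noise. In contrast, for optimally tuned ridge regression, convexity and even monotonicity can fail outside the isotropic case. Finally, an investor with a tight budget for measurement precision optimally leaves features unmeasured, even when she uses the best strategy.

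**Keywords:** Market timing, measurement error, random matrix theory

**JEL classification:** C58, G11, G17

## 1 Introduction

Quantitative investors forecast returns with thousands of features of uneven quality. Prices are recorded almost exactly, accounting data are revised, and signals extracted from the same text share their errors. How much performance does this noise cost, and how does the cost change as the investor cleans her data?

Kelly et al. (2024) show that, with suitable shrinkage, market timing improves as more features are observed. Cartea, Jin, and Shi (2025), henceforth CJS, add measurement error to that model. Their Theorem 1 expresses the limiting R-squared and Sharpe ratio of ridge regression through two matrix traces whose convergence is assumed. They evaluate these traces when the covariances of features and noise are multiples of the identity. In that case, their Proposition 2 shows that optimally tuned performance is decreasing and convex in the noise level.

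These results concern one strategy, and the convexity concerns one scalar. This leaves open a basic question: *What is the best performance that any strategy can guarantee under noise with an arbitrary covariance matrix, and is that performance convex in the matrix?*

We answer with two theorems. First, Theorem 1 identifies the best guaranteed R-squared $r$ as the root of a scalar equation, and the best guaranteed Sharpe ratio as an explicit function $\mathcal S(r)$. We call this pair the *frontier*. Explicit strategies attain it under fourth-moment assumptions, and no strategy exceeds it when the model is Gaussian. The covariance matrices need not commute or have limiting spectra, and the noise covariance need not be bounded.

Second, Theorem 2 shows that $r^{-1/2}$ is concave on the whole cone of noise covariance matrices, and that no larger exponent works. This extends the convexity result of CJS from a scalar to a matrix and strengthens it to log-convexity. The passage to the frontier is necessary. Optimally tuned ridge regression can be nonconvex in the noise, can improve when noise is added, and can capture an arbitrarily small fraction of the frontier (Proposition 2). We also show that the limited virtue of complexity survives optimization over strategies and measurement designs (Proposition 3).

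Our work builds on the theory of high-dimensional ridge regression (Dobriban and Wager, 2018; Hastie et al., 2022; Patil and Du, 2023; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). The ridge formulas in Proposition 1 are of the kind known from that literature, and we prove the version that we need. With a Gaussian prior and a fixed residual variance, weighted ridge regression is Bayes optimal for squared loss (Wu and Xu, 2020; Richards et al., 2021; Chen et al., 2025), and our equation for $r$ has the form of the learning-curve equation of Sollich (1999). Here the residual variance depends on the unknown coefficients, and the Sharpe ratio needs a separate argument. Dörsek (2026) proves Sharpe ratio optimality of ridge regression among linear strategies, in a regime where estimation error vanishes.

Our work also relates to the literature on measurement error. The attaining strategies use regression calibration (Carroll et al., 2006) and the nonlinear position of Hansen and Richard (1987) and Ferson and Siegel (2001). Verchand and Montanari (2024) compute Bayes errors in a Gaussian errors-in-variables logistic model. Dang et al. (2026) derive minimax prediction rates for vanishing isotropic noise and an unknown feature covariance. We take the covariances as known and obtain exact values for noise of any size and shape. To our knowledge, the Sharpe ratio frontier and the concavity in the noise matrix are new.

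Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2 Model

### 2.1 Asset dynamics

The excess return, the true features $F_t\in\mathbb R^P$, and the observed features are

$$R_{t+1}=F_t^\top\beta+\epsilon_{t+1},\qquad F_t=\Psi^{1/2}X_t,\qquad \tilde F_t=DF_t+\Phi^{1/2}Y_t. \tag{1}$$

Here, $\Psi$ and $\Phi$ are positive semidefinite and $D$ is any matrix with $P$ columns. The full model of CJS has $D=I$, and their partial model has $D=(I,0)$. The observed features have covariance $\tilde\Psi=D\Psi D^\top+\Phi$.

**Assumption 1.** *There are constants $K\ge3$ and $b>0$ such that:*

*(a) The vectors $Z_t=(X_t,Y_t,\epsilon_{t+1})$ are i.i.d. Their coordinates are independent, with mean zero, variance one, and fourth moments at most $K$.*

*(b) The vector $\beta$ is independent of $(Z_t)$, and the coordinates of $\sqrt{P/b}\,\beta$ satisfy the same conditions.*

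The investor has $T$ observations. Write $c=P/T$, $s_\beta=1+\beta^\top\Psi\beta$, and

$$s=\mathbb E s_\beta=1+\frac bP\operatorname{tr}\Psi,\qquad \delta=\frac bP\|\Psi\|_F\le s-1,\qquad \gamma=T^{-1/2}+\delta. \tag{2}$$

Our error bounds are multiples of $\gamma$. In the regime of CJS, $\gamma=O(T^{-1/2})$.

We write $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell_p$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\dagger$ for the pseudoinverse, and $\zeta$ for a standard normal variable.

### 2.2 Portfolio: timing strategies and performance

A *strategy* $\pi$ is any measurable function of the history $\mathcal H=(\tilde F_t,R_{t+1})_{t\le T}$ and of the current features $\tilde F_{T+1}$. Let $R=R_{T+2}$ be the next return, and let $\mathbb E_\circ$ denote expectation given $(\beta,\mathcal H)$. The expected return, leverage, and second moment of the strategy are

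$$\mathcal E(\pi)=\mathbb E_\circ[\pi R],\qquad \mathcal L(\pi)=\mathbb E_\circ[\pi^2],\qquad \mathcal V(\pi)=\mathbb E_\circ[\pi^2R^2].$$

As in CJS, the out-of-sample R-squared and Sharpe ratio are

$$\mathrm R^2(\pi)=\frac{2\mathcal E(\pi)-\mathcal L(\pi)}{s_\beta},\qquad \mathrm{SR}(\pi)=\frac{\mathcal E(\pi)}{\sqrt{\mathcal V(\pi)}}. \tag{3}$$

We set $\mathrm R^2=-\infty$ if $\mathcal L=\infty$, and $\mathrm{SR}=0$ if $\mathcal V\in\{0,\infty\}$. Note that $\mathcal V\ge\mathcal L$ and $|\mathrm{SR}|\le1$.

## 3 Ridge regression

Fix a deterministic matrix $B$ and a penalty $z>0$, and let $x_t=B\tilde F_t$. The ridge estimate and forecast are

$$\hat\beta=\Big(zTI+\sum_{t\le T}x_tx_t^\top\Big)^{-1}\sum_{t\le T}x_tR_{t+1},\qquad \hat\pi=\hat\beta^\top x_{T+1}. \tag{4}$$

CJS take $B=I$. *Calibrated ridge regression* instead uses the best linear predictor of $F_t$ given $\tilde F_t$. Define

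$$B_*=\Psi D^\top\tilde\Psi^\dagger,\qquad M=\Psi D^\top\tilde\Psi^\dagger D\Psi,\qquad \sigma^2=s-\frac bP\operatorname{tr}M,\qquad z_*=\frac{c\,\sigma^2}{b}. \tag{5}$$

The matrix $M$ is the covariance of $B_*\tilde F_t$, so $0\preceq M\preceq\Psi$ and $\sigma^2\ge1$. We denote the forecast (4) with $(B,z)=(B_*,z_*)$ by $\hat\mu$.

## 4 Theoretical properties of timing strategies

### 4.1 Random matrix theory

Let $\Sigma=B\tilde\Psi B^\top$, $\Gamma=BD\Psi$, and $\vartheta=\operatorname{tr}\Sigma/(zT)$. Let $\kappa>0$ be the unique solution of

$$\frac z\kappa+\frac1T\operatorname{tr}(\Sigma Q)=1,\qquad Q=(\Sigma+\kappa I)^{-1}. \tag{6}$$

With $\chi=T^{-1}\operatorname{tr}(\Sigma^2Q^2)$, define

$$\bar{\mathcal E}=\frac bP\operatorname{tr}(\Gamma^\top Q\Gamma),\quad \mathcal L_0=\frac bP\operatorname{tr}(\Gamma^\top Q\Sigma Q\Gamma),\quad \bar{\mathcal L}=\mathcal L_0+\frac{\chi\,(s-2\bar{\mathcal E}+\mathcal L_0)}{1-\chi}. \tag{7}$$

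Finally, set $\bar{\mathcal V}=2\bar{\mathcal E}^2+s\bar{\mathcal L}$, $\bar{\mathrm R}^2=(2\bar{\mathcal E}-\bar{\mathcal L})/s$, and $\overline{\mathrm{SR}}=\bar{\mathcal E}/\sqrt{\bar{\mathcal V}}$, with $0/0=0$.

**Proposition 1.** *Let Assumption 1 hold. Then, the strategy $\hat\pi$ in (4) satisfies*

$$\|\mathcal E-\bar{\mathcal E}\|_{L^2}+\|\mathcal L-\bar{\mathcal L}\|_{L^2}+\mathbb E|\mathcal V-\bar{\mathcal V}|+\mathbb E|\mathrm R^2-\bar{\mathrm R}^2|+\bar{\mathcal V}\,\mathbb E|\mathrm{SR}-\overline{\mathrm{SR}}|\le C\gamma,$$

*where $C$ depends only on upper bounds for $K$, $s$, and $\vartheta$.*

For $B=D=I$, this evaluates the limits in Theorem 1 of CJS without assuming that any spectrum or trace converges.

### 4.2 The frontier

For $x\in[0,1)$, let

$$\kappa_x=\frac{c\,s\,(1-x)}{b},\qquad \Lambda(x)=\frac{b}{sP}\operatorname{tr}\big(M^2(M+\kappa_xI)^{-1}\big). \tag{8}$$

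The identity $m^2/(m+\kappa)=m-\kappa m/(m+\kappa)$ gives

$$\frac{1-\Lambda(x)}{1-x}=\frac{z_*}{\kappa_x}+\frac1T\operatorname{tr}\big(M(M+\kappa_xI)^{-1}\big). \tag{9}$$

This expression is at most one at $x=0$ and increases strictly to infinity. Hence, there is a unique $r\in[0,1)$ with $\Lambda(r)=r$, and

$$\Lambda(x)-x\ \text{ has the sign of }\ r-x. \tag{10}$$

Because $r\le b\operatorname{tr}M/(sP)$, the number $\nu=s(1-r)$ is at least one. Define

$$\mathcal S(r)=\left(\mathbb E\,\frac{r\zeta^2}{r\zeta^2+1-r}\right)^{1/2},\qquad \pi_*=\frac{\hat\mu}{\hat\mu^2+\nu}. \tag{11}$$

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, which depends only on upper bounds for $K$ and $s$, with the following properties.*

*(i) For every law of $(Z_t)$ and $\beta$,*

$$\mathbb E|\mathrm R^2(\hat\mu)-r|\le C\gamma,\qquad \mathbb E\big(\mathcal S(r)^2-\mathrm{SR}(\pi_*)_+^2\big)_+\le C\gamma.$$

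*(ii) If $(Z_t)$ and $\beta$ are Gaussian, then every strategy $\pi$ satisfies*

$$\mathbb E\big(\mathrm R^2(\pi)-r\big)_+\le C\gamma,\qquad \mathbb E\big(\mathrm{SR}(\pi)^2-\mathcal S(r)^2\big)_+\le C\gamma.$$

*In particular, with infima over the laws in Assumption 1,*

$$\sup_\pi\inf\mathbb E\,\mathrm R^2(\pi)=r+O(\gamma),\qquad \sup_\pi\inf\mathbb E\,\mathrm{SR}(\pi)_+^2=\mathcal S(r)^2+O(\gamma).$$

Part (ii) covers every learning algorithm, including those that know $\Psi$ and $\Phi$. Because it bounds positive parts, a strategy beats the frontier by a fixed margin only with probability $O(\gamma)$.

The linear position $\hat\mu$ has $\overline{\mathrm{SR}}^2=r/(1+2r)$; see Appendix A.2. For $r>0$, the Cauchy–Schwarz inequality gives

$$r^2<\mathcal S(r)^2\,\mathbb E\big[r\zeta^2(r\zeta^2+1-r)\big]=\mathcal S(r)^2\,r(1+2r).$$

Thus, the linear position used by CJS is strictly suboptimal even in the isotropic model, although the gap is small when $r$ is small.

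### 4.3 The square-root law

Fix $\Psi$, $D$, $b$, and $T$, and regard $r$ as a function of $\Phi$.

**Theorem 2.** *Suppose that $D\Psi\ne0$. Then, on the cone of positive semidefinite matrices $\Phi$, ordered by $\preceq$:*

*(i) The function $r(\Phi)^{-1/2}$ is nondecreasing and concave.*

*(ii) The R-squared $r(\Phi)$ and the Sharpe ratio $\mathcal S(r(\Phi))$ are nonincreasing and log-convex, hence convex. The Sharpe ratio $\sqrt{r/(1+2r)}$ of the linear position is nonincreasing and convex.*

*(iii) For every $p>1/2$, the function $r(\Phi)^{-p}$ is not concave.*

When $D=I$ and $\Phi=a\Psi$, calibration only rescales the features, so $\hat\mu$ is ordinary ridge regression with penalty $(1+a)^2z_*$. For $\Psi=I$, this penalty equals $c(1+a)(1+a+ab)/b$, which is the optimum of CJS. Therefore, the monotonicity and convexity in their Proposition 2(ii) are a special case of Theorem 2.

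Economically, the returns to cleaning data increase along every direction of noise reduction, even in percentage terms. The damage from noise is also bounded: (i) implies $r(t\Phi)\ge r(\Phi)/t^2$ for $t\ge1$.

### 4.4 A note on convexity without calibration

Let $B=D=I$, and define $\mathrm R^2_{\rm ridge}=\sup_{z>0}\bar{\mathrm R}^2$ and $\mathrm{SR}_{\rm ridge}=\sup_{z>0}\overline{\mathrm{SR}}$. For given $b$ and $c$, these quantities and $r$ are unchanged when $\Psi$ and $\Phi$ are repeated along a block diagonal. By Proposition 1, $\bar{\mathrm R}^2$ and $\overline{\mathrm{SR}}$ are then the limits studied by CJS. We may therefore fix the matrices and treat $c$ as a free parameter, reading $1/T$ as $c/P$.

**Proposition 2.**

*(i) Let $\Phi=a\Phi_0$, where $2\operatorname{tr}(\Psi\Phi_0)<\|\Psi\|_F\|\Phi_0\|_F$. For all large $c$, neither $\mathrm R^2_{\rm ridge}$ nor $\mathrm{SR}_{\rm ridge}$ is convex in $a$.*

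*(ii) There are $\Psi$, $b$, $c$, and $\Phi_0\preceq\Phi_1$ for which both quantities are strictly larger at $\Phi_1$ than at $\Phi_0$.*

*(iii) The ratios $\mathrm R^2_{\rm ridge}/r$ and $\mathrm{SR}_{\rm ridge}/\mathcal S(r)$ can be arbitrarily small, even with $\Psi=I$ and diagonal $\Phi$.*

For example, (i) applies when $\Psi=I$ and noise of variance $a$ affects fewer than a quarter of the features. Part (iii) is related to the cost of using one penalty for heterogeneous groups of features (Ignatiadis and Lolas, 2020).

### 4.5 Partial models

In the partial model of CJS, the investor observes $qP$ features, each with noise variance $aq$. The total precision is therefore $P/a$ for every $q$. We keep this budget and let the investor spend it freely. A *design* is a pair $(D,\Phi)$ with $\Phi\succ0$ and $\operatorname{tr}(D^\top\Phi^{-1}D)\le P/a$.

For $\Psi=I$ and $q\in(0,1]$, let $r_q$ be the fixed point of (8) when a fraction $q$ of the eigenvalues of $M$ equal $1/(1+aq)$ and the rest vanish. This is the optimally tuned R-squared in Proposition 3 of CJS.

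**Proposition 3.** *Let $\Psi\succ0$ and $a>0$.*

*(i) The frontier is maximized by a design that measures only the leading $P_1$ principal components of $F_t$, with independent errors, where*

$$P_1\le1+\frac{2P\|\Psi\|}{a}\Big(1+\frac{b\|\Psi\|}{c}\Big)^{2/3}.$$

*(ii) If $\Psi=I$, every design satisfies $r\le r_q$ for some $q\in(0,1]$.*

Thus, when $a$ is large, it is optimal to leave most directions unmeasured. In the isotropic case, no strategy and no allocation of precision improves on the limiting R-squared of the optimal partial model of CJS.

## 5 Conclusion

We computed the best R-squared and Sharpe ratio that an investor can guarantee with noisy features, and we showed that they obey a sharp concavity law in the noise covariance matrix. Ridge regression on uncalibrated features need not obey this law.

Two limitations remain. The attaining strategies use $(\Psi,D,\Phi,b)$, and we do not study the cost of estimating these parameters. Also, the frontier is a worst-case value, so an investor who knows that the law is non-Gaussian may do better.

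## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42.

Carroll, R. J., Ruppert, D., Stefanski, L. A., and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*. Chapman and Hall.

Cartea, Á., Jin, Q., and Shi, Y. (2025). The limited virtue of complexity in a noisy world. Working paper, University of Oxford.

Chen, Z., Kelly, B., and Malamud, S. (2025). Limits to (machine) learning. arXiv:2512.12735.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics*, 52(6).

Dang, H., Patil, P., and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617.

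Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46(1):247–279.

Dörsek, P. (2026). A Hilbert space perspective on the virtue of complexity in return prediction. arXiv:2612.47386.

Ferson, W. E. and Siegel, A. F. (2001). The efficient use of conditioning information in portfolios. *Journal of Finance*, 56(3):967–982.

Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99(2):225–262.

Hansen, L. P. and Richard, S. F. (1987). The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models. *Econometrica*, 55(3):587–613.

Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2):949–986.

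Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: Group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

Kelly, B., Malamud, S., and Zhou, K. (2024). The virtue of complexity in return prediction. *Journal of Finance*, 79(1):459–503.

Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21(169).

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015(23).

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Patil, P. and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496.

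Richards, D., Mourtada, J., and Rosasco, L. (2021). Asymptotics of ridge(less) regression under general source condition. *AISTATS*.

Sollich, P. (1999). Learning curves for Gaussian processes. *Advances in Neural Information Processing Systems*, 11.

Verchand, K. A. and Montanari, A. (2024). High-dimensional logistic regression with missing data: Imputation, regularization, and universality. arXiv:2410.01093.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *Advances in Neural Information Processing Systems*, 33.

## A Proofs

We use the symmetrization, contraction, and bounded-differences inequalities in their standard forms (Boucheron et al., 2013). We also use the following results, the first two from the same book.

- *Efron–Stein.* If $f$ is a function of independent variables and $f_t$ does not depend on the $t$th one, then $\operatorname{Var}f\le\sum_t\mathbb E(f-f_t)^2$.
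- *Entropy duality.* For $f\ge0$, $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$.
- *Burkholder (1973).* Martingale differences $U_t$ satisfy $\mathbb E|\sum_tU_t|^3\le C\,\mathbb E(\sum_t\mathbb E_{t-1}U_t^2)^{3/2}+C\sum_t\mathbb E|U_t|^3$ for an absolute constant $C$.

### A.1 Proof of Proposition 1

In this subsection, constants depend only on upper bounds for $K$, $s$, and $\vartheta$.

**Lemma 1.** *For every deterministic square matrix $H$ and vectors $h,k$,*

$$\operatorname{Var}(Z_t^\top HZ_t)\le(K-1)\|H\|_F^2,\qquad \mathbb E(h^\top Z_t)^2(k^\top Z_t)^2\le K|h|^2|k|^2.$$

*The same bounds hold for $\sqrt{P/b}\,\beta$.*

*Proof.* We may symmetrize $H$. The variance is then $\sum_i(\mathbb EZ_{t,i}^4-1)H_{ii}^2+2\sum_{i\ne j}H_{ij}^2$. For the second bound, take $H=hh^\top$ and apply Cauchy–Schwarz. □

Let $L=B(D\Psi^{1/2},\Phi^{1/2},0)$, $\ell_0=(\Psi^{1/2}\beta,0,0)$, and $\ell=(\Psi^{1/2}\beta,0,1)$. Then $x_t=LZ_t$, $R_{t+1}=\ell^\top Z_t$, and $|\ell|^2=s_\beta$. With $w=L^\top\hat\beta$ and $v=\ell-w$,

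$$\mathcal E=s_\beta-\ell^\top v,\qquad \mathcal L=|w|^2=|v|^2-s_\beta+2\mathcal E. \tag{12}$$

Put $A=L^\top L/(zT)$, so that $\operatorname{tr}A=\vartheta$, and $S=\sum_{t\le T}Z_tZ_t^\top$. Define

$$G=L^\top(zTI+LSL^\top)^{-1}L=(I+AS)^{-1}A=A^{1/2}(I+A^{1/2}SA^{1/2})^{-1}A^{1/2}.$$

Then $w=GS\ell$ and $v=(I+AS)^{-1}\ell$.

Let $G_t$ and $v_t$ omit observation $t$, and put $q_t=Z_t^\top G_tZ_t$ and $e_t=Z_t^\top v_t$. The Sherman–Morrison formula gives

$$G_t-G=\frac{G_tZ_tZ_t^\top G_t}{1+q_t},\quad GZ_t=\frac{G_tZ_t}{1+q_t},\quad Z_t^\top v=\frac{e_t}{1+q_t},\quad \Delta_t:=v_t-v=\frac{G_tZ_te_t}{1+q_t}. \tag{13}$$

In particular, $0\preceq G\preceq G_t\preceq A$. Because $|G_tZ_t|^2\le\|G_t\|q_t$,

$$\operatorname{tr}(G_t-G)\le\|G_t\|,\qquad |\Delta_t|^2\le\|G_t\|e_t^2,\qquad \|G_t\|_F^2\le\vartheta\|G_t\|. \tag{14}$$

The deterministic counterparts are

$$\xi=\frac\kappa z-1,\quad \tau=\frac T{1+\xi},\quad \bar G=(I+\tau A)^{-1}A,\quad \Pi=\tau\bar G=L^\top QL,\quad \bar v=(I-\Pi)\ell.$$

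Equation (6) says that $\xi=\operatorname{tr}\bar G$. Hence, $0\le\xi\le\vartheta$, $0\preceq\Pi\preceq I$, $\|T\bar G\|\le C$, and $\chi=\operatorname{tr}\Pi^2/T\le\vartheta/(1+\vartheta)$.

In the next two lemmas, $\ell$ is an arbitrary deterministic unit vector.

**Lemma 2.** *For each $p\ge0$, $\mathbb E[(T\|G\|)^p(1+|v|^4)]\le C_p$. The same holds for $(G_t,v_t)$.*

*Proof.* We first show that $\mathbb E(T\|G\|)^p\le C_p$ when $G$ uses $n\ge T-2$ observations, by truncation in the spirit of Koltchinskii and Mendelson (2015). Since $\|G\|\le\vartheta$, we may assume $T\ge4$, so $n\ge T/2$.

Let $\rho=1/(1024K(1+\vartheta))$ and $\varphi(x)=\min(x^2,K)\ge x^2-x^4/(4K)$. Consider the vectors $\theta$ with $|A^{1/2}\theta|=1$ and $|\theta|^2\le\rho n$. By Lemma 1, $\mathbb E\varphi(Z_t^\top A^{1/2}\theta)\ge3/4$. Let $U$ be the supremum over these vectors of

$$\sum_{t\le n}\big[\mathbb E\varphi(Z_t^\top A^{1/2}\theta)-\varphi(Z_t^\top A^{1/2}\theta)\big].$$

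The function $\varphi$ is $2\sqrt K$-Lipschitz, so symmetrization and contraction give $\mathbb EU\le8\sqrt K\sqrt{\rho n}\sqrt{n\vartheta}\le n/4$. By bounded differences, $U\le n/2$ with probability at least $1-e^{-n/(8K^2)}$. On this event,

$$|\theta|^2+\sum_{t\le n}(Z_t^\top A^{1/2}\theta)^2\ge\rho n\quad\text{whenever }|A^{1/2}\theta|=1,$$

the case $|\theta|^2>\rho n$ being trivial. Thus, $I+A^{1/2}SA^{1/2}\succeq\rho nA$ and $\|G\|\le1/(\rho n)$. Off this event we use $\|G\|\le\vartheta$, and the moment bound follows.

Next, $SGS\preceq S$ gives $|v-\ell|^2\le\|G\|\,\ell^\top S\ell$. Therefore,

$$(T\|G\|)^p|v-\ell|^4\le\frac1T\sum_t(T\|G_t\|)^{p+2}(\ell^\top Z_t)^4.$$

Take expectations, using the independence of $G_t$ and $Z_t$. The same argument applies to $T-1$ observations. □

**Lemma 3.** *For every deterministic matrix $H$:*

*(a) $\|Z_1^\top G_1HZ_1-\operatorname{tr}(\bar GH)\|_{L^2}\le C\|H\|T^{-1/2}$. In particular, $\|q_1-\xi\|_{L^2}\le CT^{-1/2}$.*

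*(b) $|\mathbb Ev-\bar v|+\|\ell^\top(v-\bar v)\|_{L^2}\le CT^{-1/2}$.*

*(c) $\big\||v|^2-|\bar v|^2/(1-\chi)\big\|_{L^2}\le CT^{-1/2}$.*

*(d) $\mathbb E|v-\bar v|_3^3\le CT^{-1/2}$.*

*Proof.* Throughout, we bound moments by applying Lemma 1 to $Z_1$ given the other observations, and then applying Lemma 2.

(a) By (14), $|\operatorname{tr}((G_t-G)H)|\le\|H\|\|G_t\|$. Efron–Stein bounds the variance of $\operatorname{tr}(GH)$, and hence that of $\operatorname{tr}(G_1H)$, by $C\|H\|^2/T$. Lemma 1 and the last bound in (14) then give

$$\|Z_1^\top G_1HZ_1-\mathbb E\operatorname{tr}(G_1H)\|_{L^2}\le C\|H\|T^{-1/2}. \tag{15}$$

To identify the mean, let $\|H\|\le1$. Put $\xi'=\mathbb E\operatorname{tr}G_1\in[0,\vartheta]$, $\tau'=T/(1+\xi')$, $W=(I+\tau'A)^{-1}$, and $G'=WA$. Multiply $A=G+ASG$ by $HW$ and use (13) to obtain

$$\operatorname{tr}(HG')=\mathbb E\operatorname{tr}(HWG)+\mathbb E\frac{Z_1^\top G_1H(TG')Z_1}{1+q_1}.$$

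Since $\|TG'\|\le C$, (15) shows that the numerator is bounded in $L^2$. It also gives $\|q_1-\xi'\|_{L^2}\le CT^{-1/2}$. Replace $q_1$ by $\xi'$ and $G$ by $G_1$. As $W+\tau'G'=I$, we get

$$\operatorname{tr}(HG')=\mathbb E\operatorname{tr}(HG_1)+O(T^{-1/2}).$$

For $H=I$, this says that $f(\xi')=O(T^{-1/2})$, where

$$f(x)=\frac x{1+x}-\operatorname{tr}\big(A((1+x)I+TA)^{-1}\big).$$

We have $f(\xi)=0$ and $f'\ge(1+\vartheta)^{-2}$ on $[0,\vartheta]$, so $|\xi'-\xi|\le CT^{-1/2}$. Therefore, $G'-\bar G=(\tau-\tau')G'\bar G$ has trace norm $O(T^{-1/2})$, which proves (a).

(b) From $(I+AS)v=\ell$,

$$v-\bar v=\bar G(\tau v-Sv). \tag{16}$$

For every unit vector $h$, (13) and (a) give

$$\mathbb E\,h^\top Sv=T\,\mathbb E\frac{(h^\top Z_1)e_1}{1+q_1}=\tau h^\top\mathbb Ev_1+O(T^{1/2}).$$

Also, $\mathbb E|\Delta_1|^2\le C/T$. Hence, (16) yields $|\mathbb Ev-\bar v|\le CT^{-1/2}$. By Efron–Stein, $\operatorname{Var}(\ell^\top v)\le KT\,\mathbb E[\|G_1\|^2|v_1|^2]\le C/T$.

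(c) We have $|v|^2-|v_t|^2=-2v_t^\top\Delta_t+|\Delta_t|^2$. By (13) and (14), this has second moment at most $C\,\mathbb E[\|G_t\|^2|v_t|^4]\le C/T^2$. Thus, $\operatorname{Var}|v|^2\le C/T$ and $\mathbb Ee_1^2=\mathbb E|v|^2+O(1/T)$.

For the mean, (16) gives $|v|^2=\bar v^\top v+v^\top\Pi v-v^\top\bar GSv$. By (13),

$$\mathbb E\,v^\top\bar GSv=\mathbb E\frac{(v_1^\top T\bar GZ_1)\,e_1}{1+q_1}-\mathbb E\left[\frac{Z_1^\top G_1(T\bar G)Z_1}{(1+q_1)^2}\,e_1^2\right].$$

By (a), the first term is $\mathbb E\,v_1^\top\Pi v_1+O(T^{-1/2})=\mathbb E\,v^\top\Pi v+O(T^{-1/2})$. Also by (a), the fraction in the second term is within $CT^{-1/2}$ in $L^2$ of $T\operatorname{tr}\bar G^2/(1+\xi)^2=\chi$. Since $\|e_1^2\|_{L^2}\le C$, we obtain

$$\mathbb E|v|^2=|\bar v|^2+\chi\,\mathbb E|v|^2+O(T^{-1/2}),$$

which proves (c).

(d) Let $\mathbb E_t$ condition on $Z_1,\dots,Z_t$. The $i$th coordinate of $v-\mathbb Ev$ is the sum of the martingale differences $U_{t,i}=-(\mathbb E_t-\mathbb E_{t-1})\Delta_{t,i}$. They satisfy $\mathbb E_{t-1}U_{t,i}^2\le K\,\mathbb E_{t-1}[(G_t^2)_{ii}|v_t|^2]$. Burkholder's and Jensen's inequalities give

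$$\mathbb E|v-\mathbb Ev|_3^3\le CT^{3/2}\,\mathbb E\Big[|v_1|^3\sum_i(G_1^2)_{ii}^{3/2}\Big]+CT\,\mathbb E|\Delta_1|^3.$$

By (14), the sum over $i$ is at most $\vartheta\|G_1\|^2$, and $|\Delta_1|^3\le\|G_1\|^{3/2}|e_1|^3$. Both terms are $O(T^{-1/2})$, and (b) completes the proof. □

*Proof of Proposition 1.* Apply Lemma 3 given $\beta$ to $\ell/|\ell|$, and note that $\mathbb Es_\beta^2\le C$ and $\Pi\ell=\Pi\ell_0$. Up to $O(T^{-1/2})$ in $L^2$,

$$\mathcal E=\ell_0^\top\Pi\ell_0,\qquad (1-\chi)|v|^2=s_\beta-2\ell_0^\top\Pi\ell_0+\ell_0^\top\Pi^2\ell_0.$$

The variables $s_\beta$, $\ell_0^\top\Pi\ell_0$, and $\ell_0^\top\Pi^2\ell_0$ have means $s$, $\bar{\mathcal E}$, and $\mathcal L_0$. By Lemma 1, their variances are at most $K\delta^2$. With (12) and $s_\beta\ge1$, this proves the bounds on $\mathcal E$, $\mathcal L$, and $\mathrm R^2$.

For $H\in\{I,\Pi\}$, Lemma 1 also gives

$$\mathbb E|H\ell_0|_4^4\le K\sum_i\operatorname{Cov}(H\ell_0)_{ii}^2\le K\delta^2. \tag{17}$$

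The last coordinate of $w$ vanishes, so expanding the fourth moment gives

$$\mathcal V=2\mathcal E^2+s_\beta\mathcal L+\sum_i(\mathbb EZ_{1,i}^4-3)\,w_i^2\,\ell_{0,i}^2.$$

The last sum is at most $K\mathcal L|\ell_0|_4^2$ in absolute value. By (17) and Cauchy–Schwarz, $\mathbb E|\mathcal V-\bar{\mathcal V}|\le C\gamma$. Finally, $|\mathrm{SR}|\le1$ implies

$$\bar{\mathcal V}\,|\mathrm{SR}-\overline{\mathrm{SR}}|\le\bar{\mathcal V}^{1/2}|\mathcal E-\bar{\mathcal E}|+|\mathcal V-\bar{\mathcal V}|.\qquad\square$$

### A.2 Proof of Theorem 1

Take $(B,z)=(B_*,z_*)$. Then $\Sigma=\Gamma=M$ and $\vartheta=b\operatorname{tr}M/(P\sigma^2)\le s$, so constants now depend only on $K$ and $s$. Comparing (6) with (9) gives $\kappa=\kappa_r$. Hence,

$$\bar{\mathcal E}=sr,\qquad \mathcal L_0=\frac bP\operatorname{tr}(M^3Q^2)=sr-\nu\chi,\qquad \bar{\mathcal L}=sr.$$

In particular, $\bar{\mathrm R}^2=r$ and $\overline{\mathrm{SR}}^2=r/(1+2r)$. By Proposition 1,

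$$\|\mathcal E(\hat\mu)-sr\|_{L^2}+\|\mathcal L(\hat\mu)-sr\|_{L^2}+\|s_\beta-s\|_{L^2}\le C\gamma. \tag{18}$$

Let $\Omega=\{s_\beta\le2s\}$. By Markov's inequality, $\mathbb P(\Omega^c)\le C\gamma$.

**Lemma 4.** $\mathbb E\big[\mathbf 1_\Omega\big(|\mathcal E(\pi_*)-\mathcal S(r)^2|+|\mathcal V(\pi_*)-\mathcal S(r)^2|\big)\big]\le C\gamma$.

*Proof.* Let $\phi(x)=x/(x^2+\nu)$ and $Z=Z_{T+1}$. Since $\nu\ge1$, the functions $\phi$ and $\phi^2$ and their first four derivatives are bounded by an absolute constant. We have

$$\mathcal E(\pi_*)=\mathbb E_\circ[\phi(w^\top Z)\,\ell_0^\top Z],\qquad \mathcal V(\pi_*)=\mathbb E_\circ\big[\phi(w^\top Z)^2\big(1+(\ell_0^\top Z)^2\big)\big].$$

Following Lindeberg, replace the coordinates of $Z$ by independent standard normals one at a time. At step $i$, each integrand is a sum of terms

$$g(x+w_iZ_i)\,(m+\ell_{0,i}Z_i)^j,\qquad g\in\{\phi,\phi^2\},\quad j\le2,$$

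where $(x,m)$ is independent of the coordinate $Z_i$ and $\mathbb E_\circ m^2\le s_\beta$. Expand the power. In the term containing $(\ell_{0,i}Z_i)^k$, expand $g$ to order $2-k$. This leaves a polynomial of degree at most two in $Z_i$, whose mean is unchanged by the replacement, and a remainder bounded by $C(1+m^2)(|w_i|^3+|\ell_{0,i}|^3)|Z_i|^3$.

On $\Omega$, the total error is therefore at most $C(|w|_3^3+|\ell_0|_3^3)$. Use $w=\Pi\ell_0+\bar v-v$, Lemma 3(d), the inequality $|x|_3^3\le|x|\,|x|_4^2$, and (17). The expected error on $\Omega$ is then at most $C\gamma$.

After the replacement, Gaussian integration by parts turns the two expectations into

$$\mathcal E\,\mathbb E_\zeta\phi'(\sqrt{\mathcal L}\zeta)\qquad\text{and}\qquad s_\beta\,\mathbb E_\zeta\phi^2(\sqrt{\mathcal L}\zeta)+\mathcal E^2\,\mathbb E_\zeta(\phi^2)''(\sqrt{\mathcal L}\zeta),$$

where $\mathcal E$ and $\mathcal L$ refer to $\hat\mu$. The map $x\mapsto\mathbb Eg(\sqrt x\zeta)$ is Lipschitz when $g''$ is bounded. By (18), we may replace $(\mathcal E,\mathcal L,s_\beta)$ by $(sr,sr,s)$ at an $L^1$ cost of $C\gamma$.

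At these values, the return is the sum of a forecast $\mu\sim N(0,sr)$ and an independent $N(0,\nu)$ variable. Both expectations then equal $\mathbb E[\mu^2/(\mu^2+\nu)]=\mathcal S(r)^2$. □

*Proof of Theorem 1(i).* The first bound is part of Proposition 1. The second follows from Lemma 4 and the inequality $\mathrm{SR}_+^2\ge2\mathcal E-\mathcal V$. □

From now on, the model is Gaussian. Write $\tilde F_t=U\omega_t$, where $U$ has full column rank and $\omega_t$ is standard Gaussian. With $J=\mathbb E[\omega_tF_t^\top]$, we have $B_*\tilde F_t=J^\top\omega_t$ and $J^\top J=M$. Moreover,

$$R_{t+1}\mid(\beta,\omega_t)\sim N(\omega_t^\top J\beta,\ \sigma_\beta^2),\qquad \sigma_\beta^2=1+\beta^\top(\Psi-M)\beta.$$

Here $\mathbb E\sigma_\beta^2=\sigma^2$ and $\operatorname{Var}\sigma_\beta^2\le K\delta^2$. Let $d=J(\beta-\hat\beta)$. The estimation error $d$ need not be small, but the history reveals almost nothing about its direction.

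**Lemma 5.** *If the matrix $H$ is a function of $\mathcal H$ and $\|H\|_F\le1$, then $\mathbb E|Hd|^2\le C\gamma^2$.*

*Proof.* Assume $J\ne0$, since otherwise $d=0$. Condition on $\omega_1,\dots,\omega_T$. Let $\mathbb P$ be the law of $\beta$ and the training returns, and let $\mathbb Q$ be the same law with $\sigma_\beta^2$ replaced by $\sigma^2$. Since $x-1-\log x\le(x-1)^2/x$ and both variances are at least one,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac T2\,\mathbb E\Big[\frac{\sigma_\beta^2}{\sigma^2}-1-\log\frac{\sigma_\beta^2}{\sigma^2}\Big]\le KT\delta^2.$$

Under $\mathbb Q$, the posterior of $\beta$ is Gaussian with mean $\hat\beta$, because $z_*T=\sigma^2P/b$. Thus, $d\mid\mathcal H\sim N(0,\Xi)$, where

$$\Xi=\sigma^2J\Big(z_*TI+\sum_tx_tx_t^\top\Big)^{-1}J^\top.$$

As $J^\top J=LL^\top$, we have $\|\Xi\|=\sigma^2\|G\|$.

Under $\mathbb Q$ and given $\mathcal H$, the variable $|Hd|^2$ is a weighted sum of squared standard normals, with total weight at most $\|\Xi\|$. Jensen's inequality gives $\mathbb E_{\mathbb Q}\exp(|Hd|^2/(4\|\Xi\|))\le\mathbb Ee^{\zeta^2/4}=\sqrt2$. By entropy duality,

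$$\mathbb E_{\mathbb P}|Hd|^2\le4\sigma^2\|G\|(KT\delta^2+1).$$

Average over the $\omega_t$ and apply Lemma 2. □

*Proof of Theorem 1(ii).* The leverage $\mathcal L(\pi)$ is a function of $\mathcal H$ alone. Put $\bar\pi=\pi/\sqrt{\mathcal L(\pi)}$ if $0<\mathcal L(\pi)<\infty$, and $\bar\pi=0$ otherwise. Write $\omega=\omega_{T+1}$, so that $\hat\mu=\omega^\top J\hat\beta$. We use the elementary implication

$$0\le x\le\min(1,y+e),\quad y,e\ge0\quad\Longrightarrow\quad x^2\le y^2+2e. \tag{19}$$

*The R-squared.* The vector $h=\mathbb E_\circ[\bar\pi\omega]$ depends only on $\mathcal H$ and satisfies $|h|\le1$. Hence,

$$|\mathcal E(\bar\pi)|=|h^\top J\beta|\le\sqrt{\mathcal L(\hat\mu)}+|h^\top d|.$$

Since $\mathrm R^2(\pi)\le\mathcal E(\bar\pi)^2/s_\beta\le1$, (19) gives $\mathrm R^2(\pi)\le\mathcal L(\hat\mu)/s_\beta+2|h^\top d|$. The claim follows from (18) and Lemma 5.

*The Sharpe ratio.* We use $1-\pi_*R$ as an approximate discount factor, in the spirit of Hansen and Jagannathan (1991). Write

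$$\mathcal E(\bar\pi)=\mathbb E_\circ[(\bar\pi R)(\pi_*R)]+\eta,\qquad \eta=\mathbb E_\circ[\bar\pi(R-\pi_*R^2)].$$

When $\mathrm{SR}(\pi)\ne0$, we have $1\le\mathcal V(\bar\pi)<\infty$, so Cauchy–Schwarz gives

$$|\mathrm{SR}(\pi)|\le\sqrt{\mathcal V(\pi_*)}+|\eta|. \tag{20}$$

Given $\omega$, the return has mean $\hat\mu+\omega^\top d$ and variance $\sigma_\beta^2$. Because $\hat\mu=\pi_*(\hat\mu^2+\nu)$,

$$\mathbb E_\circ[R-\pi_*R^2\mid\omega]=(1-2\pi_*\hat\mu)\,\omega^\top d-\pi_*\,d^\top(\omega\omega^\top-I)d-\pi_*(|d|^2+\sigma_\beta^2-\nu).$$

Define $k=\mathbb E_\circ[\bar\pi(1-2\pi_*\hat\mu)\omega]$ and $H=\mathbb E_\circ[\bar\pi\pi_*(\omega\omega^\top-I)]$, which depend only on $\mathcal H$. Since $|1-2\pi_*\hat\mu|\le1$, we have $|k|\le1$. Since $|\pi_*|\le1/2$ and $\operatorname{Var}(\omega^\top V\omega)=2\|V\|_F^2$ for symmetric $V$, duality gives $\|H\|_F\le1$. Moreover,

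$$|\eta|\le|k^\top d|+|d|\,|Hd|+\big||d|^2+\sigma_\beta^2-\nu\big|.$$

The quantity $|d|^2+\sigma_\beta^2$ is the mean squared error $s_\beta-2\mathcal E(\hat\mu)+\mathcal L(\hat\mu)$. By (18), it is within $C\gamma$ of $\nu$ in $L^2$, and in particular $\mathbb E|d|^2\le C$. Lemma 5 now yields $\mathbb E|\eta|\le C\gamma$.

By (19) and (20), $\mathrm{SR}(\pi)^2\le\mathcal V(\pi_*)+2|\eta|$. Apply Lemma 4 on $\Omega$, and use $|\mathrm{SR}|\le1$ on $\Omega^c$. □

### A.3 Proof of Theorem 2

**Lemma 6.** *The function*

$$h(x,u)=\frac{u^3}{x+(1-u^{-2})\,x^2/T}$$

*is jointly convex on $x>0$, $u>1$.*

*Proof.* Let $g$ be the denominator, and put

$$k=\frac{1-u^{-2}}T,\qquad p=\frac{kx}{1+kx}>0,\qquad y=\frac p{u^2-1}>0.$$

Differentiate along $(x(1+t\alpha),u(1+t\eta))$ at $t=0$. Then

$$\frac{g'}g=(1+p)\alpha+2y\eta,\qquad \frac{g''}g=2p\alpha^2+8y\alpha\eta-6y\eta^2.$$

Substitute into $h''/h=6\eta^2-6\eta g'/g+2(g'/g)^2-g''/g$ to obtain

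$$\frac{h''}{2h}=(1+p+p^2)\,\alpha^2+\big(4py-3(1+p)\big)\,\alpha\eta+(3-3y+4y^2)\,\eta^2.$$

This quadratic form is positive definite, because its first coefficient is positive and

$$4(1+p+p^2)(3-3y+4y^2)-\big(4py-3(1+p)\big)^2=3(1-p-2y)^2+12p^2y+4(1+4p)y^2>0.\qquad\square$$

*Proof of Theorem 2.* (i) With $N=bM/(sP)$, equation (8) reads

$$\Lambda(x)=\operatorname{tr}\Big(N^2\big(N+\tfrac{1-x}TI\big)^{-1}\Big),$$

and the first term on the right of (9) is $(1-\operatorname{tr}N)/(1-x)$. Thus, $r$ is defined and (10) holds for every $N\succeq0$ with $\operatorname{tr}N<1$. The root depends only on the nonzero eigenvalues of $N$. It is continuous and nondecreasing in the eigenvalues, and positive if $N\ne0$.

We first show that $r^{-1/2}$ is concave in $V=N^{-1}$ on the convex set $\{V\succ0:\operatorname{tr}V^{-1}<1\}$. Since $\operatorname{tr}h(V,u)=u^3\Lambda(u^{-2})$, property (10) gives, for $u>1$,

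$$u\le r^{-1/2}\iff\operatorname{tr}h(V,u)\le u. \tag{21}$$

Take $V_0,V_1$ in this set, with roots $r_0,r_1$, and put $u_j=r_j^{-1/2}$. Let $(V,u)=\sum_jt_j(V_j,u_j)$ be a convex combination, and let $(f_i)$ be an orthonormal eigenbasis of $V$. We use the standard argument for trace functions. By Lemma 6, and then by Jensen's inequality in the spectral decomposition of $V_j$,

$$h(f_i^\top Vf_i,u)\le\sum_jt_j\,h(f_i^\top V_jf_i,u_j)\le\sum_jt_j\,f_i^\top h(V_j,u_j)f_i.$$

Summing over $i$ gives $\operatorname{tr}h(V,u)\le\sum_jt_ju_j=u$. By (21), $r^{-1/2}\ge u$ at $V$, which is the claimed concavity.

Now let $\Phi\succ0$, and put $E=bD\Psi^2D^\top/(sP)$. The matrices $N$ and $E^{1/2}\tilde\Psi^{-1}E^{1/2}$ have the same nonzero eigenvalues. If $E\succ0$, we may take

$$V=E^{-1/2}(D\Psi D^\top+\Phi)E^{-1/2},$$

which is affine in $\Phi$. Concavity in $\Phi$ follows.

If $E$ is singular, fix a segment of positive definite matrices $\Phi$ and replace $E$ by $E+\varepsilon I$. The trace condition holds on the segment for small $\varepsilon$, and we let $\varepsilon\to0$. The limiting root is positive because $D\Psi\ne0$.

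Monotonicity for $\Phi\succ0$ holds because matrix inversion reverses the order, so $N$ is nonincreasing in $\Phi$. Finally, the range of $D\Psi$ lies in that of $\tilde\Psi$. Hence, $M(\Phi+\varepsilon I)\to M(\Phi)\ne0$, and both properties extend to singular $\Phi$.

(ii) Let $u=r^{-1/2}>1$. Then $\log r=-2\log u$ is nonincreasing and convex in $\Phi$. The function $y=\sqrt{u^2-1}$ is increasing and concave in $u$, hence nondecreasing and concave in $\Phi$. From $y^2/(\zeta^2+y^2)=\int_0^\infty ye^{-yx}\cos(\zeta x)\,dx$ and integration by parts,

$$\mathcal S(r)^2=\mathbb E\frac{\zeta^2}{\zeta^2+y^2}=\int_0^\infty x\,e^{-yx-x^2/2}\,dx.$$

This integral decreases in $y$ and is log-convex in $y$ by Hölder's inequality. Therefore, $\log\mathcal S(r(\Phi))$ is nonincreasing and convex. Also, $\sqrt{r/(1+2r)}=(2+u^2)^{-1/2}$ decreases in $u$ and has second derivative $2(u^2-1)(2+u^2)^{-5/2}>0$.

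(iii) For $\Phi=aI$, we have $\|N\|=O(1/a)$ as $a\to\infty$. Since $1-r\ge1/s$,

$$r=\Lambda(r)\le sT\operatorname{tr}N^2=O(a^{-2}).$$

For $p>1/2$, the function $r^{-p}$ grows faster than linearly in $a$, so it is not concave. □

### A.4 Proof of Proposition 2

By (6), as $z$ ranges over $(0,\infty)$, $\kappa$ ranges over the positive values with $(c/P)\operatorname{tr}(\Sigma Q)<1$. Call these values feasible, and write $m_j(H)=\operatorname{tr}H^j/P$.

(i) Every feasible $\kappa$ exceeds $c\,m_1(\Sigma)-\|\Sigma\|$, and every $\kappa\ge c\,m_1(\Sigma)$ is feasible. Hence, as $c\to\infty$, uniformly over feasible $\kappa$,

$$\bar{\mathcal E}\sim\frac{b\,m_2(\Psi)}\kappa,\qquad \chi\sim\frac{c\,m_2(\Sigma)}{\kappa^2}\to0,\qquad \mathcal L_0=O(\kappa^{-2}),\qquad \bar{\mathcal L}\sim s\chi.$$

Thus, $c\,\overline{\mathrm{SR}}^2$ and $c\,\bar{\mathcal E}^2/(s\bar{\mathcal L})$ converge uniformly to

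$$g(a)=\frac{b^2\,m_2(\Psi)^2}{s^2\,m_2(\Psi+a\Phi_0)}.$$

We always have $\bar{\mathrm R}^2\le\bar{\mathcal E}^2/(s\bar{\mathcal L})$, with asymptotic equality at $\kappa=sc\,m_2(\Sigma)/(b\,m_2(\Psi))$. This value is feasible for all small $a$ because $s>b\,m_1(\Psi)$. Therefore, $c\,\mathrm R^2_{\rm ridge}\to g(a)$ and $\sqrt c\,\mathrm{SR}_{\rm ridge}\to\sqrt{g(a)}$ on an interval $[0,a_0]$.

The derivative $g''(0)$ has the sign of $4(\operatorname{tr}\Psi\Phi_0)^2-\|\Psi\|_F^2\|\Phi_0\|_F^2$, which is negative. Both $g$ and $\sqrt g$ are therefore strictly concave near zero. A strict violation of convexity at three points persists for all large $c$.

(ii) We use many weak noise features as an implicit penalty, as in Kobak et al. (2020). Let $P=b=n^2+2$, $c=P/n$, and $\Psi=\mathbf e\mathbf e^\top$, where $\mathbf e$ is the first coordinate vector. Then $s=2$. Let $\Phi_j=\operatorname{diag}(C_j,n^{-1}I_{n^2})$, where

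$$C_0=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad C_1=C_0+\begin{pmatrix}4&6\\6&9\end{pmatrix}\succeq C_0.$$

The quantity $(c/P)\operatorname{tr}(\Sigma Q)$ exceeds $1/(\kappa+1/n)$ by an amount in $[0,2/n]$. Hence, every feasible $\kappa$ exceeds $1-1/n$, and every fixed $\kappa>1$ is feasible for large $n$. For feasible $\kappa$, we have $\chi\le3/n$, so $\mathcal L_0\le\bar{\mathcal L}\le\mathcal L_0+O(1/n)$. The quantities $\bar{\mathcal E}$ and $\mathcal L_0$ involve only the leading $2\times2$ block.

For $\Phi_0$, the functions

$$2\bar{\mathcal E}-\mathcal L_0=\mathbf e^\top(\Sigma+2\kappa I)Q^2\mathbf e,\qquad \frac{\bar{\mathcal E}^2}{\mathcal L_0}=\frac{(1+\kappa)^2}{(1+\kappa)^2+\kappa^2}$$

decrease in $\kappa$. At $\kappa=1$, they equal $3/5$ and $4/5$.

For $\Phi_1$ and $\kappa=1$, the nonzero entries of $Q\mathbf e$ are $(11,-7)/28$. Thus, $\bar{\mathcal E}=11/28$ and $\mathcal L_0=138/784$, and

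$$2\bar{\mathcal E}-\mathcal L_0=\frac{239}{392}>\frac35,\qquad \frac{\bar{\mathcal E}^2}{\mathcal L_0}=\frac{121}{138}>\frac45.$$

Since $\overline{\mathrm{SR}}$ increases in $\bar{\mathcal E}^2/\bar{\mathcal L}$, it suffices to take $\kappa$ slightly above one for $\Phi_1$, and $n$ large.

(iii) Let $\Psi=I$, and let $\Phi_0$ be the projection onto half of the coordinates. As $c\to\infty$, (8) gives $cr\to b^2m_2(M)/s^2\ge b^2/(2s^2)$. On the other hand, $g(a)\le2b^2/(s^2a^2)$. The upper bounds in (i) hold for every $a$, and $\mathcal S(r)^2\ge r/(1+2r)$. Hence, both $\mathrm R^2_{\rm ridge}/r$ and $\mathrm{SR}_{\rm ridge}^2/\mathcal S(r)^2$ have limit superior at most $4/a^2$. □

### A.5 Proof of Proposition 3

(i) Let $\Theta=D^\top\Phi^{-1}D$. Every positive semidefinite $\Theta$ has this form, and the Woodbury identity gives $\Psi-M=(\Psi^{-1}+\Theta)^{-1}$. A maximizer of $r$ exists by compactness. Let $\psi_i$ and $m_i$ be the eigenvalues of $\Psi$ and of its matrix $M$, in decreasing order.

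By Lidskii's theorem (Bhatia, 1997, Section III.4), the vector $(\psi_i-m_i)_i$ is majorized by the eigenvalues of $\Psi-M\succ0$. Since $1/x$ is convex,

$$\operatorname{tr}\Theta\ge\sum_i\theta_i,\qquad \theta_i=\frac1{\psi_i-m_i}-\frac1{\psi_i}.$$

Thus, measuring the $i$th principal component with precision $\theta_i$ is feasible and gives the same $r$. The positive $\theta_i$ are the first $P_1$.

Fix $\kappa=\kappa_r\ge c/b$, and put $x_i=\psi_i\theta_i$ and $\lambda_i=\kappa/(\psi_i+\kappa)$. Then

$$\Lambda(r)=\frac b{sP}\sum_i\psi_if_{\lambda_i}(x_i),\qquad f_\lambda(x)=\frac{(1-\lambda)x^2}{(x+1)(x+\lambda)}=1-\lambda+\frac{\lambda^2}{x+\lambda}-\frac1{x+1}.$$

By (10), an optimal allocation maximizes this sum with $\kappa$ held fixed. Differentiation shows that $f_\lambda''(x)>0$ exactly when $x<\lambda^{2/3}/(1+\lambda^{1/3})$. If two measured components lay in this region, a small transfer of precision between them would increase the sum. Hence, all measured components but at most one satisfy

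$$\theta_i\ge\frac{\lambda_i^{2/3}}{2\psi_i}\ge\frac1{2\|\Psi\|}\Big(1+\frac{b\|\Psi\|}c\Big)^{-2/3}.$$

The budget $\sum_i\theta_i\le P/a$ gives the bound on $P_1$. The same design maximizes $\mathcal S(r)$, because $\mathcal S$ is increasing.

(ii) Take any design, with root $r$, and let $\theta_i$ be the eigenvalues of $\Theta$. With $\lambda=\kappa_r/(1+\kappa_r)$, we have $r=\frac b{sP}\sum_if_\lambda(\theta_i)$.

The ratio $f_\lambda(x)/x$ is maximized at $\sqrt\lambda$, and $f_\lambda$ is concave beyond that point. Let $\hat f$ be the chord from the origin on $[0,\sqrt\lambda]$, and let it equal $f_\lambda$ afterwards. Then $\hat f$ is an increasing concave majorant of $f_\lambda$. With $q=\min\{1,1/(a\sqrt\lambda)\}$, Jensen's inequality gives

$$r\le\frac bs\,\hat f\Big(\frac1a\Big)=\frac{b\,q}s\,f_\lambda\Big(\frac1{aq}\Big).$$

The right-hand side is the function (8) of the partial model with ratio $q$, evaluated at $r$. By (10), $r\le r_q$. □
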